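\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\Th}{\mathrm{TH}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\eps}{\varepsilon}

\title{Theta Bodies of Generic Compact Hypersurfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix an even degree $d\ge 4$. We show that the theta bodies of a generic compact hypersurface of degree $d$ in $\RR^n$ reach its convex hull in finitely many steps if $n\le 9$, and that nine cannot be improved. For every $n\ge 10$ there is a nonempty open set of smooth compact hypersurfaces of degree $d$ whose $k$-th theta body stays at distance at least a constant times $k^{-10}$ from the convex hull. Both facts come from a local classification. Let $f$ be nonnegative, with finitely many zeros, on a smooth compact real variety, and let $e\ge\max(5,\deg f)$. We determine exactly when the nonnegative polynomials of degree at most $e$ near $f$ are sums of squares of uniformly bounded degree. The answer depends only on the derivatives of $f$ of order at most four at its zeros.
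\end{abstract}

\section{Introduction}

A hierarchy of relaxations is most useful when one of its members is exact, since a single semidefinite program then serves for all linear objectives. In this article we ask whether this is the typical behavior of the theta body hierarchy on compact hypersurfaces. The answer depends on the dimension.

Let $I$ be an ideal in $\RR[\xx]=\RR[x_1,\dots,x_n]$ with real zero set $V$, and let $\RR[\xx]_k$ denote the polynomials of degree at most $k$. A polynomial is \emph{$k$-sos} modulo $I$ if it is congruent to a sum of squares of elements of $\RR[\xx]_k$. The \emph{theta body} $\Th_k(I)$ of \cite{GPT} is the set on which all $k$-sos elements of $\RR[\xx]_1$ are nonnegative, and $I$ is \emph{$\Th$-exact} if $\Th_k(I)=\cl(\conv(V))$ for some $k$. For compact $V$ the theta bodies always converge to $\conv(V)$.

Our starting point is Section~4 of the article of Gouveia and Thomas \cite{GT}. The obstruction to finite convergence given there comes from singular points of $V$; see also \cite{GN,OO}. Gouveia and Thomas ask what happens for smooth varieties, and in particular for an explanation of the good behavior they had observed for smooth hypersurfaces, or for hypersurfaces that behave badly. Scheiderer has since proved that smooth compact curves are $\Th$-exact \cite{Sch18}. He also showed that degree bounds for sums of squares fail on smooth compact varieties of dimension at least two \cite{Sch05}, so that a high Veronese embedding of such a variety is not $\Th$-exact. These embeddings are very special. On the positive side, Helton and Nie \cite{HN} and Kriel and Schweighofer \cite{KS} prove exactness of Lasserre relaxations under curvature hypotheses, and Nie \cite{Nie} proves finite convergence for a single generic objective. These results do not decide the case of a generic hypersurface. Exactness involves every supporting hyperplane, and already for surfaces in $\RR^3$, points of contact with vanishing curvature can survive all small perturbations \cite{Zak}.

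Our main result is Theorem~\ref{thm:main}. For even $d\ge4$ and $n\le9$, a generic compact hypersurface of degree $d$ in $\RR^n$ is $\Th$-exact. For $n\ge10$, a nonempty open set of them is not, and the Hausdorff distance from $\Th_k$ to the convex hull is at least $ck^{-10}$, with $c>0$ depending on the hypersurface. Thus smoothness and genericity together do not upgrade the convergence theorem in \cite{GT} to finite convergence, or even to exponential convergence. In every dimension, we also say which generic hypersurfaces are $\Th$-exact.

In Section 2 we divide the zeros of a nonnegative function into two classes, \emph{tame} and \emph{wild}, using derivatives of order at most four. The simplest wild zero is that of $(u_1^2+u_2^2)^2+u_1^5$.

In Section 3 we show that, on a smooth compact variety, degrees of sums of squares stay bounded near any nonnegative polynomial whose zeros are finite in number and tame. The local part of the proof uses Hilbert's theorem on ternary quartics for one family of zeros and a fixed point theorem for another.

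Section 4 contains the lower bound. Near a wild zero one can make a nonnegative polynomial almost vanish on a small circle while keeping a fifth Fourier coefficient that squares of low degree cannot produce. It follows that the hypothesis of tameness in Section 3 is necessary once perturbations of degree five are allowed.

The last section applies these results to hypersurfaces. A wild zero costs nine conditions, and the tangent hyperplanes of a hypersurface depend on $n-1$ parameters. This accounts for the threshold.

The closest earlier results to those of Section 3 are the degree bounds of Scheiderer for curves \cite{Sch18} and of Kriel and Schweighofer for zeros with positive definite Hessian \cite{KS}. Our ring of convergent sequences plays the role of the valuation rings used in those papers. The study of generic convex hulls through singularity theory goes back to Zakalyukin \cite{Zak}, and degenerate minima were classified by Vasil'ev \cite{Vas}.

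\section{Tame and wild zeros}

A real algebraic set $V\subseteq\RR^n$ is \emph{smooth} of dimension $m$ if, locally at each point of $V$, its vanishing ideal $\I(V)$ is generated by $n-m$ polynomials with independent gradients. We say ``$k$-sos on $V$'' for $k$-sos modulo $\I(V)$, and write $\cP_e(V)$ for the cone of elements of $\RR[\xx]_e$ that are nonnegative on $V$. Elements of $\RR[\xx]_1$ are called linear. We use the splitting lemma with parameters and the theorems on finite determinacy and versal unfoldings, all for real analytic germs \cite{AGV}.

Let $f\ge0$ be analytic near a point $\pp$ of a smooth $V$, with $f(\pp)=0$. Let $K\subseteq T_\pp V$ be the kernel of its Hessian. By the splitting lemma there are analytic coordinates $(u,v)$ on $V$, centered at $\pp$, such that $u$ restricts to linear coordinates on $K$ and
\begin{equation}\label{eq:split}
f=|v|^2+g(u).
\end{equation}
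The function $g$ vanishes to order at least three and is nonnegative, so $g=Q+O(|u|^5)$ for a nonnegative quartic form $Q$ on $K$. This form does not depend on the coordinates, because
\begin{equation}\label{eq:arcs}
Q(\xi)=\min_\gamma\ \lim_{t\to0}t^{-4}f(\gamma(t)),
\end{equation}
where $\gamma$ runs over the analytic arcs in $V$ with $\gamma(0)=\pp$ and $\gamma'(0)=\xi$.

\begin{definition}
The zero $\pp$ is \emph{wild} if $\dim K\ge3$, or if $\dim K=2$ and $Q$ is the square of a positive semidefinite quadratic form, possibly zero. Otherwise it is \emph{tame}.
\end{definition}

\begin{example}
The origin is a tame zero of $u_1^{2r}+u_2^2$, of $u_1^4+u_2^4$, and of $u_1^2u_2^2+u_1^{2r}+u_2^{2s}$, for all $r,s\ge2$. It is a wild zero of $u_1^4+u_2^6$ and of $(u_1^2+u_2^2)^2+u_1^r$ for all $r\ge5$. Note that the forms $u_1^2u_2^2$ and $(u_1^2+u_2^2)^2$ fall on opposite sides, although they are equivalent over $\CC$.
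\end{example}

We will need one property of each class.

\begin{lemma}\label{lem:isolated}
An isolated tame zero of $f$ is an isolated critical point of $f$ on the complexification of $V$.
\end{lemma}

\begin{proof}
This is clear from \eqref{eq:split} if $\dim K\le1$. If $\dim K=2$ and the critical point is not isolated, then $g$ has a repeated factor in $\CC\{u\}$, and hence a repeated factor $\phi$ in $\RR\{u\}$. The real zero of $\phi$ is isolated, so $\phi$ has constant sign in a punctured disc and its lowest form is semidefinite of even degree. Thus $Q$ is zero or the square of a semidefinite quadratic form, and the zero is wild.
\end{proof}

\begin{lemma}\label{lem:perturb}
Let $\pp$ be a wild zero of $f$. There are arbitrarily small $\psi\in\RR[\xx]_4$ with the following properties: $\psi(\pp)=0$; $\psi\ge c|\xx-\pp|^4$ on $\RR^n$ for some $c>0$; and the zero $\pp$ of $f+\psi$ has $\dim K=2$ and $Q=q^2$ with $q$ positive definite.
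\end{lemma}

\begin{proof}
Take $\pp=0$. By \eqref{eq:arcs}, adding a nonnegative quartic form to $f$ leaves $K$ unchanged and adds the restriction of that form to $Q$. If $\dim K=2$, write $Q=q_0^2|_K$ with $q_0$ positive semidefinite on $\RR^n$, and take $\psi=(q_0+\eps|\xx|^2)^2-q_0^2$.

If $\dim K\ge3$, choose a three-dimensional subspace of $K$ and a small positive definite quartic form $A$ such that $Q+A$ defines a smooth plane quartic on this subspace. This curve has no real points, so it has four real bitangents by Zeuthen's classification \cite[Table 1]{PSV}. A real bitangent is a plane $K'\subset K$ on which $Q+A$ is the square of a positive definite form. Let $\Pi$ be the orthogonal projection of $\RR^n$ onto the orthogonal complement of $K'$ in $K$, and take $\psi=A+\eps|\Pi\xx|^2$. The new kernel is $K'$. For $\xi\in K'$, the last term of $\psi$ adds $\eps|\Pi\gamma''(0)/2|^2$ to the limit in \eqref{eq:arcs}. We can make this zero by changing $\gamma''(0)$ by a vector in $K$, which does not affect the limit for $f+A$. So the new quartic form is $(Q+A)|_{K'}$.
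\end{proof}

\section{Degree bounds at tame zeros}

In this section and the next, $V$ is smooth and compact, and $I=\I(V)$.

\begin{definition}
A polynomial $f\in\cP_e(V)$ is \emph{$e$-stable} if there is a $k$ such that all elements of some neighborhood of $f$ in $\cP_e(V)$ are $k$-sos on $V$.
\end{definition}

To prove that $f$ is $e$-stable, it is enough to show that every sequence $f_\nu\to f$ in $\cP_e(V)$ has a subsequence whose terms are $k$-sos for a common $k$. In Section 3.1 we write such a subsequence as a sum of squares near each tame zero, and in Section 3.2 we glue these representations.

\subsection{Local representations}

For a holomorphic function $w$ on a domain invariant under conjugation, put $w^*(t)=\overline{w(\bar t)}$. We call $w$ \emph{real holomorphic} if $w^*=w$. We begin with a form of spectral factorization. What matters is that the bound does not depend on the domain.

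\begin{lemma}\label{lem:scalar}
Let $\Omega\subset\CC$ be a disc or an annulus centered at $0$. Let $F$ be real holomorphic on $\Omega$, with $|F|\le M$ on $\Omega$ and $F\ge0$ on $\Omega\cap\RR$. Then $F=w_1^2+w_2^2$ with $w_i$ real holomorphic and $|w_i|^2\le M$ on $\Omega$.
\end{lemma}

\begin{proof}
Suppose $F\ne0$. By Montel's theorem we may shrink $\Omega$ and assume that $F$ is holomorphic near its closure, with no zeros on the boundary. Real zeros have even order, so $F=PP^*E$, where $P$ is a polynomial and $E$ has no zeros and is positive at real points. On an annulus, the argument of $E$ changes by the same multiple of $2\pi$ along the upper and the lower half of a circle, so the winding number of $E$ is even. Hence in both cases $E$ has a real holomorphic square root, and $w_0=P\sqrt E$ satisfies $w_0w_0^*=F$.

Let $U$ be the harmonic function with boundary values $\frac12\log|w_0^*/w_0|$. Since $U(\bar t)=-U(t)$, its mean on every circle about $0$ vanishes, and so $U$ is the real part of a holomorphic function $\phi$. The function $\phi+\phi^*$ vanishes at real points, hence everywhere. Thus $w=w_0e^\phi$ satisfies $ww^*=F$, and $|w|^2=|F|$ on the boundary. By the maximum principle $|w|^2\le M$. Take $w_1=(w+w^*)/2$ and $w_2=(w-w^*)/2i$.
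\end{proof}

The next lemma handles the zeros at which $Q$ has a real root. Let $D$ be the open unit disc and $\|\cdot\|$ the supremum norm on $D$.

\begin{lemma}\label{lem:cross}
Let $a,b,c$ be real holomorphic on $D$, with $\|a+2y^2\|$, $\|b\|$ and $\|c-y^4\|$ at most $1/100$. Suppose that
\[F=x^4+a(y)x^2+b(y)x+c(y)\]
is nonnegative on $\RR\times(-1,1)$. Then there is a real holomorphic $\lambda$ with $\|\lambda-y^2\|\le1/10$ such that $F\ge(x^2-\lambda(y))^2$ on $\RR\times(-1,1)$.
\end{lemma}

\begin{proof}
The set $\Lambda$ of real holomorphic $\lambda$ with $\|\lambda-y^2\|\le1/10$ is convex, and compact for locally uniform convergence. For $\lambda\in\Lambda$ put
\[\Phi(\lambda)=\{\mu\in\Lambda:\ F\ge(x^2-\lambda)(x^2+\lambda-2\mu)\text{ on }\RR\times(-1,1)\}.\]
These sets are convex and the graph of $\Phi$ is closed. If they are all nonempty, the Kakutani--Fan--Glicksberg theorem \cite{Gli} gives a $\lambda\in\Phi(\lambda)$, which is what we want.

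By Rouch\'e's theorem each $\lambda\in\Lambda$ has two zeros in $D$. Those $\lambda$ for which the zeros are distinct are dense in $\Lambda$, so by compactness it is enough to prove $\Phi(\lambda)\neq\emptyset$ for them. The curve
\[X=\{(x,y)\in\CC\times D:\ x^2=\lambda(y)\}\]
is then a double cover of $D$ with two branch points. It has two ends, each a copy of a collar of $D$, and is therefore conformally an annulus $\{r<|t|<1\}$ with $r>0$. Conjugation preserves each end of $X$, because the real points $(\pm\sqrt{\lambda(y)},y)$ enter both ends as $y\to1$. After a rotation of the annulus it is thus given by $t\mapsto\bar t$.

On $X$ we have
\[F=(\lambda-y^2)^2+(a+2y^2)\lambda+(c-y^4)+bx,\]
so $|F|\le1/20$ there. Lemma~\ref{lem:scalar} gives $F=w_1^2+w_2^2$ on $X$ with $|w_i|^2\le1/20$. Separating even and odd parts in $x$, write $w_i=\phi_i(y)+x\psi_i(y)$ with $\phi_i,\psi_i$ real holomorphic on $D$. Then $|\lambda|\,|\psi_i|^2\le1/20$. Since $|\lambda|\ge|y|^2-1/10$, the maximum principle gives $\|\psi_i\|^2\le1/18$.

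Now $F-\sum_i(\phi_i+x\psi_i)^2$ is a monic quartic in $x$, without cubic term, that vanishes on $X$. It therefore equals $(x^2-\lambda)(x^2+\lambda-2\mu)$, where $2\mu=\psi_1^2+\psi_2^2-a$. As $\|\mu-y^2\|\le\frac12(\frac19+\frac1{100})<\frac1{10}$, we get $\mu\in\Phi(\lambda)$.
\end{proof}

The remainder $F-(x^2-\lambda)^2$ is quadratic in $x$, and is dealt with as follows.

\begin{lemma}\label{lem:matrix}
Let $\sigma_\nu=\alpha_\nu z_1^2+2\beta_\nu z_1z_2+\gamma_\nu z_2^2$ be quadratic forms whose coefficients are real holomorphic functions of $y\in D$. Suppose that they are positive semidefinite for real $y$ and converge locally uniformly to a nonzero limit. Then, for large $\nu$, $\sigma_\nu$ is a sum of a fixed number of squares of linear forms in $z_1,z_2$, whose coefficients are real holomorphic and uniformly bounded on a fixed disc about $0$.
\end{lemma}

\begin{proof}
We drop the index $\nu$; all bounds are uniform in it. By symmetry we may assume that the limit of $\alpha$ is not zero. On a small fixed disc, $\alpha$ is then the product of a monic polynomial of fixed degree, with roots tending to $0$, and a function that is bounded, bounded away from zero, and positive at real points. Absorbing the square root of this function into $z_1$, we may assume that $\alpha$ is the polynomial. It is nonnegative on $\RR$.

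By Lemma~\ref{lem:scalar}, $\alpha\gamma-\beta^2=w_1^2+w_2^2$ with $w_i$ bounded. The vector $\xi=(\beta,w_1,w_2)$ satisfies $\xi\cdot\xi=\alpha\gamma$. Divide with remainder: $\xi=\alpha\kappa+\xi'$, where $\kappa$ is bounded and $\xi'$ is a polynomial vector of bounded degree and coefficients. Then $\alpha$ divides $\xi'\cdot\xi'$, and the quotient $\gamma'$ is again a polynomial of bounded degree and coefficients. With $Z=(z_1,0,0)+z_2\kappa$ we have $\alpha\sigma=(\alpha Z+z_2\xi')\cdot(\alpha Z+z_2\xi')$, that is,
\[\sigma=\alpha\,Z\cdot Z+2z_2\,Z\cdot\xi'+\gamma'z_2^2.\]
Regard the right side as a quadratic form in four independent variables $(Z,z_2)$. Its coefficients are polynomials in $y$, and it is positive semidefinite for all real $y$. Every such form is a sum of squares of linear forms with coefficients in $\RR[y]$ \cite{CLR}. The degrees and coefficients of these linear forms are bounded in terms of those of the sum, and their number can be bounded by diagonalizing a Gram matrix. Substituting for $Z$ finishes the proof.
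\end{proof}

\begin{proposition}\label{prop:local}
Let $f_\nu\to f$ in $\cP_e(V)$, and let $\pp$ be an isolated tame zero of $f$. After passing to a subsequence, $f_\nu=\sum_{i=1}^r a_{i,\nu}^2$ on a fixed neighborhood of $\pp$ in the complexification of $V$, where $r$ is fixed and the $a_{i,\nu}$ are real holomorphic and converge uniformly.
\end{proposition}

\begin{proof}
By Montel's theorem, uniformly bounded $a_{i,\nu}$ are enough. Apply the splitting lemma to a general polynomial near $f$ in $\RR[\xx]_e$, with its coefficients as parameters. We get $f_\nu=|v|^2+g_\nu(u)$ in coordinates that depend on $\nu$ and converge on a fixed complex neighborhood. The $g_\nu$ belong to an analytic unfolding of $g$, tend to $g$, and are nonnegative on a fixed real neighborhood of $0$. It remains to represent $g_\nu$.

If $K=0$, then $g_\nu$ is a nonnegative constant. If $\dim K=1$, use Lemma~\ref{lem:scalar}. So let $\dim K=2$.

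Suppose first that $Q$ is positive definite. It is not a square, so it has four distinct complex roots. Its two partial derivatives are then coprime cubics, and the ideal they generate contains all forms of degree at least five. Consequently $g$ is equivalent to $Q$ by an analytic change of coordinates, and $Q+\RR[u]_4$ is a versal unfolding of $Q$. After convergent changes of coordinates, we may thus assume that the $g_\nu$ are polynomials of degree four tending to $Q$. They are nonnegative on a fixed neighborhood of $0$, and for large $\nu$ also outside it, since $Q$ is definite. By Hilbert's theorem \cite{Hil}, each is a sum of three squares of quadratic polynomials. The coefficients of these are bounded because those of $g_\nu$ are.

Now suppose that $Q$ has a real root. By tameness, $Q=u_1^2(u_2^2+\kappa u_1^2)$ in suitable linear coordinates, with $\kappa\ge0$. The substitution $(u_1,u_2)\mapsto(\eps u_1,u_2/\eps)$ makes $\kappa$ as small as we like. So, with $u_1=x-y$ and $u_2=x+y$, we may assume that $Q$ is as close as we like to $(x^2-y^2)^2$. By Weierstrass preparation with parameters, followed by a translation of $x$ by a function of $y$, each $g_\nu$ is a positive unit times
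\[F_\nu=x^4+a_\nu(y)x^2+b_\nu(y)x+c_\nu(y).\]
The units have convergent square roots and can be ignored. Replace $F_\nu$ by $\delta^{-4}F_\nu(\delta x,\delta y)$ for a small fixed $\delta>0$. For large $\nu$ the coefficients then satisfy the bounds of Lemma~\ref{lem:cross}. Also $F_\nu\ge0$ on $\RR\times(-1,1)$: for $|x|\le3$ this follows from $g_\nu\ge0$, and for $|x|\ge3$ from the bounds. Hence
\[F_\nu=(x^2-\lambda_\nu)^2+\sigma_\nu(x,1)\]
with $\sigma_\nu$ a quadratic form that is positive semidefinite for real $y$. Pass to a subsequence along which $\lambda_\nu$ converges. The limit of $\sigma_\nu$ is not zero, since by Lemma~\ref{lem:isolated} the limit of $F_\nu$ is not a square. Lemma~\ref{lem:matrix} completes the proof.
\end{proof}

\subsection{Global representations}

\begin{theorem}\label{thm:tame}
Let $V$ be smooth and compact. If $f\in\cP_e(V)$ has finitely many zeros on $V$ and all of them are tame, then $f$ is $e$-stable.
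\end{theorem}

\begin{proof}
Let $B$ be the ring of convergent real sequences. For $\pp\in\RR^n$, let $\cH_\pp$ be the ring of sequences of real holomorphic functions that converge uniformly on a common neighborhood of $\pp$ in $\CC^n$. In both rings we ignore finitely many terms, and in $\cH_\pp$ we allow the neighborhood to shrink. In this proof a bar denotes the limit. An element of $B[\xx]$ is a convergent sequence of polynomials of bounded degree. An element of $\cH_\pp$ whose limit is positive at $\pp$ is the square of a unit.

We first record a consequence of Schm\"udgen's theorem \cite{Schm}, by which polynomials positive on $V$ are sums of squares modulo $I$:
\begin{quote}
$(*)$ If $s\in B[\xx]$ and $\bar s>0$ on $V$, then there is a $k$ such that $s_\nu$ is $k$-sos on $V$ for all large $\nu$.
\end{quote}
Indeed, let $\Theta$ be the sum of the squares of all monomials of degree at most $\deg s$. For small $\eps>0$, the polynomial $\bar s-\eps\Theta$ is positive on $V$, while $\eps\Theta+s_\nu-\bar s$ has a positive definite Gram matrix for large $\nu$.

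Let $f_\nu\to f$ in $\cP_e(V)$, and regard the sequence as an element $F\in B[\xx]$. By $(*)$ we may assume that $f$ has a zero. Pass to a subsequence for which Proposition~\ref{prop:local} applies at every zero $\pp$. Extending the summands to $\CC^n$ by a fixed local retraction, we get $a_i\in\cH_\pp$ with
\[F\equiv a_1^2+\dots+a_r^2 \pmod{I\cH_\pp}.\]
Let $J_\pp$ be the ideal of $\cH_\pp$ generated by $I$ and the $a_i$.

\medskip
\emph{Step 1. For each $j$, the ideal $J_\pp$ contains a monic $P_{j,\pp}\in B[x_j]$ whose limit is a power of $x_j-p_j$.}
Take $\pp=0$. A common complex zero of $I$ and the $\bar a_i$ is a critical point of $f$. By Lemma~\ref{lem:isolated} and the analytic Nullstellensatz, there are $N$ and $\omega_1,\dots,\omega_n\in J_\pp$ with $\bar\omega_i=x_i^N$. Consider the Banach algebra of real power series $\sum c_\alpha\xx^\alpha$ with norm $\sum|c_\alpha|\delta^{|\alpha|}$, where $\delta$ is so small that the sequences $\omega_i$ converge in it. Sorting monomials gives bounded operators $S_i$ and $R$ with
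\[\phi=\sum_i x_i^NS_i\phi+R\phi,\]
where $R$ is the projection onto the span of the monomials with all exponents less than $N$. The operators $T_\nu=\sum_i\omega_{i,\nu}S_i+R$ tend to the identity in norm. So every polynomial $\phi$ is congruent modulo $J_\pp$ to the sequence $RT_\nu^{-1}\phi$, which tends to $R\phi$. If $\mathbf m$ is the vector of the monomials just mentioned, this gives $x_j\mathbf m\equiv L\mathbf m$ for a matrix $L$ over $B$ with nilpotent limit. Since $1$ is an entry of $\mathbf m$, we can take $P_{j,\pp}=\det(x_j\mathrm{Id}-L)$.

\medskip
Put $P_j=\prod_\pp(x_j-p_j)P_{j,\pp}$, the product being over the zeros of $f$. The common complex zeros of $\bar P_1,\dots,\bar P_n$ form a finite grid $\Gamma\subset\RR^n$, which contains the zeros of $f$.

\medskip
\emph{Step 2. For each $\pp\in\Gamma$, the element $F-\sum P_j^2$ is a sum of squares in $\cH_\pp/I\cH_\pp$.}
If $\pp\notin V$ this ring is zero. If $f(\pp)>0$ the element is a square. At a zero of $f$ we have $P_j\equiv\sum_iE_{ji}a_i$ for a matrix $E$ over $\cH_\pp$ with $\bar E(\pp)=0$. Then $F-\sum P_j^2\equiv a^T(\mathrm{Id}-E^TE)a$, and the middle matrix has a Cholesky factorization over $\cH_\pp$.

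\medskip
\emph{Step 3. There are $r_j\in B[\xx]$ and a sum of squares $t_0$ in $B[\xx]$ with}
\begin{equation}\label{eq:glue}
F\equiv t_0+\sum_{j=1}^n(1+r_jP_j)P_j^2\pmod{IB[\xx]}.
\end{equation}
Let the $h_l$ generate $I$. By Step 2, $F-\sum P_j^2=\sum b_i^2+\sum c_lh_l$ on a union of small disjoint polydiscs about the points of $\Gamma$, where $b_i$ and $c_l$ are convergent sequences of real holomorphic functions. We may take this union to be a product of open subsets of $\CC$, the $j$-th of which contains all roots of $P_{j,\nu}$ for large $\nu$. Hermite interpolation in each variable assigns to a holomorphic function on this product the unique polynomial, of degree less than $3\deg P_j$ in each $x_j$, that is congruent to it modulo $P_{1,\nu}^3,\dots,P_{n,\nu}^3$. By Hermite's integral formula, convergent sequences have convergent interpolants. Let $\tilde b_i,\tilde c_l\in B[\xx]$ be the interpolants of $b_i,c_l$. Then
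\[F-\sum P_j^2-\sum\tilde b_i^2-\sum\tilde c_lh_l\]
has interpolant zero. So its division by the monic polynomials $P_j^3$, which takes place in $B[\xx]$, leaves no remainder. This is \eqref{eq:glue}.

\medskip
\emph{Step 4. We make the coefficients in \eqref{eq:glue} positive on $V$.}
Write \eqref{eq:glue} as $F\equiv\sum_{j=0}^ns_jt_j$, with $s_0=1$, and $s_j=1+r_jP_j$, $t_j=P_j^2$ for $j\ge1$. Put $t=\sum t_j$, and choose $\eps>0$ with $\eps\bar t\le1/2$ on $V$. For $M\ge1$ let $\phi=\eps\sum_{i=0}^{M-1}(1-\eps t)^i$. Since $1=(1-\eps t)^M+\phi t$, we get
\[F\equiv\sum_{j=0}^n\bigl((1-\eps t)^Ms_j+\phi F\bigr)\,t_j .\]
The limit of the $j$-th coefficient is positive at the points of $V$ where $\bar s_j>0$. On the compact subset of $V$ where $\bar s_j\le0$ we have $\bar P_j\ne0$, so both $\bar t$ and $f$ are positive there. As $\bar\phi\ge\eps$, the limit is positive on this subset too when $M$ is large. Each $t_j$ is a sum of squares in $B[\xx]$, so $(*)$ shows that the $f_\nu$ are $k$-sos on $V$ for a fixed $k$ and all large $\nu$.
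\end{proof}

For a single polynomial, the passage from local to global sums of squares is Scheiderer's local-global principle \cite{Sch03}, and Step 4 is a form of a criterion in \cite{BSS}.

\begin{corollary}\label{cor:exact}
Let $V$ be smooth and compact. If every nonzero $l\in\cP_1(V)$ has finitely many zeros on $V$, all tame, then $\I(V)$ is $\Th$-exact.
\end{corollary}

\begin{proof}
The elements of norm one in $\cP_1(V)$ form a compact set, and each is $1$-stable. So all of $\cP_1(V)$ is $k$-sos for one $k$.
\end{proof}

\section{Lower bounds at wild zeros}

We now isolate a configuration that forces large degrees. In coordinates $(u,v)\in\RR^2\times\RR^{m-2}$, give weight one to each $u_i$ and weight two to each $v_i$. We write $O_j$ for a convergent series whose terms have weight at least $j$.

\begin{definition}
A pair $(f,\eta)$ of analytic functions is \emph{pentagonal} at $\pp$ if, in some analytic coordinates $(u,v)$ centered at $\pp$,
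\[f=|v|^2+q(u)^2+f_5(u,v)+O_6,\qquad \eta=q(u)+\beta\cdot v+O_3,\]
where $q$ is a positive definite quadratic form, $\beta\in\RR^{m-2}$, $f_5$ has weight five, and $q$ does not divide $f_5(u,0)$.
\end{definition}

The name refers to the fifth harmonic that $f_5(u,0)$ has on the ellipse $q=1$. If $(f,\eta)$ is pentagonal and $E$ is a positive analytic function, then $(Ef,\sqrt{E(\pp)}\,\eta)$ is pentagonal too, since up to scaling $f_5(u,0)$ changes only by a multiple of $q^2$.

\begin{proposition}\label{prop:lower}
Let $V$ be smooth and compact, and let $f,\eta\in\RR[\xx]$. Suppose that $f\ge0$ on $V$, that $\pp$ is its only zero on $V$, and that $(f,\eta)$ is pentagonal at $\pp$. Then there are $A,c>0$ such that, for all small $\rho>0$, the polynomial
\[f_\rho=f-2\rho^2\eta+(1+|\beta|^2)\rho^4+A\rho^5\]
is at least $\rho^5$ on $V$, and is not $k$-sos on $V$ for any $k<c\rho^{-1/2}$.
\end{proposition}

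\begin{proof}
We may assume $q=|u|^2$. The letter $C$ denotes constants independent of $\rho$, $k$ and the angle $\theta$ below. Put $N=|u|^2+|v|$. Near $\pp$ we have $N^2\le Cf$ and $|\eta|\le CN$. For small $\rho$, a point of $V$ with $f\le2\rho^2\eta$ is near $\pp$, and therefore has $N\le C\rho^2$. On any region of this form,
\begin{equation}\label{eq:circle}
f-2\rho^2\eta+(1+|\beta|^2)\rho^4=|v-\rho^2\beta|^2+(|u|^2-\rho^2)^2+f_5-2\rho^2\eta_3+O(\rho^6),
\end{equation}
where $\eta_3$ is the part of $\eta$ of weight three. Here $f_5-2\rho^2\eta_3=O(\rho^5)$, so $f_\rho\ge\rho^5$ on $V$ if $A$ is large.

Consider the arcs $\gamma_\theta(t)=(t\cos\theta,\,t\sin\theta,\,t^2\beta)$. At $\gamma_\theta(\rho)$ both squares in \eqref{eq:circle} vanish, so
\begin{equation}\label{eq:tau}
f_\rho(\gamma_\theta(\rho))=\rho^5\tau(\theta)+O(\rho^6),
\end{equation}
where $\tau$ is the sum of $f_5(\cos\theta,\sin\theta,0)$ and a trigonometric polynomial of degree at most three. The coefficient of $e^{5i\theta}$ in $\tau$ is $f_5(1/2,-i/2,0)$. It is nonzero because $u_1^2+u_2^2$ does not divide $f_5(u,0)$.

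Suppose that $f_\rho=|G|^2$ on $V$, where $G$ is a vector of real polynomials of degree at most $k$, with $k\ge1$. Fix $r>0$ such that the maps $G_\theta=G\circ\gamma_\theta$ are holomorphic near the disc $|t|\le r$; it depends only on the coordinates, and we take $r\le1$. If $\rho>r/4k$ we are done, so assume $\rho\le r/4k$. We claim that the Taylor polynomial $T_\theta$ of degree two of $G_\theta$ satisfies
\begin{equation}\label{eq:taylor}
|G_\theta(\rho)-T_\theta(\rho)|\le Ck\rho^3 .
\end{equation}

We use Sadullaev's theorem \cite{Sad}: if $S$ is a compact subset of an irreducible complex affine variety and is not pluripolar in it, then on each bounded subset of the variety $|P|\le C^{\deg P}\max_S|P|$ for all polynomials $P$. It applies to a compact neighborhood $S$ of $\pp$ in $V$, which is totally real of maximal dimension in its complexification. Since $|G|\le C$ on $V$, applying it to the scalar products of $G$ with unit vectors gives $|G_\theta(t)|\le C^k$ for $|t|\le r$. For real $t\in[-r,r]$ we have the better bound
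\[|G_\theta(t)|=f_\rho(\gamma_\theta(t))^{1/2}\le C(t^2+\rho^2)\le C|t+i/k|^2 .\]
So on the upper half of the disc, $G_\theta(t)/(t+i/k)^2$ is bounded by $C$ on the diameter and by $C^k$ on the semicircle. The harmonic measure of the semicircle at $t$ is $O(|t|)$. By the two-constants theorem, the quotient is bounded by a constant for $|t|\le r/2k$. The lower half is symmetric, so $|G_\theta|\le Ck^{-2}$ on $|t|\le r/2k$. Cauchy's estimates bound the left side of \eqref{eq:taylor} by $Ck^{-2}\sum_{j\ge3}(2k\rho/r)^j$, which proves the claim.

The entries of $T_\theta(\rho)$ are trigonometric polynomials in $\theta$ of degree at most two. Hence the fifth Fourier coefficient of $|T_\theta(\rho)|^2$ is zero. By \eqref{eq:tau} we have $|G_\theta(\rho)|\le C\rho^{5/2}$, and with \eqref{eq:taylor} this gives
\[\bigl|\,|G_\theta(\rho)|^2-|T_\theta(\rho)|^2\bigr|\le C(k\rho^{11/2}+k^2\rho^6).\]
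Comparing fifth Fourier coefficients, we find $1\le C(k\rho^{1/2}+k^2\rho)$ for small $\rho$. So $k\rho^{1/2}$ is bounded below.
\end{proof}

The principle behind this proof, that the zeros of a sum of squares restrict its summands, goes back to Hilbert \cite{Hil}. We can now show that tameness is the right hypothesis in Theorem~\ref{thm:tame}.

\begin{theorem}\label{thm:class}
Let $V$ be smooth and compact, let $e\ge5$, and let $f\in\cP_e(V)$ have finitely many zeros on $V$. Then $f$ is $e$-stable if and only if all its zeros are tame.
\end{theorem}

\begin{proof}
One direction is Theorem~\ref{thm:tame}. For the other, let $\pp$ be a wild zero. The $e$-stable polynomials form an open subset of $\cP_e(V)$, so it suffices to approximate $f$ by polynomials that are not $e$-stable. Take $\psi$ and $q$ from Lemma~\ref{lem:perturb}, and coordinates \eqref{eq:split} for $f+\psi$. Let $l_1,l_2$ be linear polynomials that agree on $V$ with $u_1,u_2$ to first order at $\pp$. For small $\eps$, the polynomial $f+\psi+\eps l_1^5$ is positive on $V\setminus\{\pp\}$. For all but at most one $\eps$, it forms a pentagonal pair with $q(l_1,l_2)$. By Proposition~\ref{prop:lower} it is not $e$-stable.
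\end{proof}

When $f$ and $\eta$ are linear, Proposition~\ref{prop:lower} is a statement about theta bodies.

\begin{corollary}\label{cor:rate}
Suppose that the hypotheses of Proposition~\ref{prop:lower} hold with $f$ and $\eta$ linear. Then there is $c>0$ such that, for every ideal $J$ with real zero set $V$ and every $k\ge1$, some point of $\Th_k(J)$ is at distance at least $ck^{-10}$ from $\conv(V)$.
\end{corollary}

\begin{proof}
Since $\Th_k(J)\supseteq\Th_k(I)$, we may take $J=I$. Let $\rho=\eps k^{-2}$, with $\eps$ a constant so small that $f_\rho$ is not $k$-sos. The cone of linear $k$-sos polynomials is closed \cite[Prop.~2.6]{PS}, so some linear functional on $\RR[\xx]_1$ is nonnegative on this cone and negative at $f_\rho$. After adding a small multiple of the evaluation at $\pp$ and scaling, it takes the value $1$ at $1$. It is then the evaluation at a point of $\Th_k(I)$. At this point $f_\rho<0$, while $f_\rho\ge\rho^5$ on $\conv(V)$, and the gradient of $f_\rho$ is bounded.
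\end{proof}

\section{Convergence and exactness for hypersurfaces}

Fix $n\ge2$ and an even $d\ge4$. Write $V_h$ for the real zero set of $h\in\RR[\xx]_d$. Let $\cU$ be the set of $h$ whose form of degree $d$ is positive definite, for which $V_h\ne\emptyset$, and whose gradient has no zero on $V_h$. This set is open and semialgebraic. Up to sign and a proper algebraic subset, it contains every polynomial of degree $d$ with nonempty compact zero set. We consider two subsets of it:
\begin{align*}
\cW&=\{h\in\cU:\ \text{some nonzero $l\in\cP_1(V_h)$ has a wild zero on $V_h$}\},\\
\cW'&=\{h\in\cU:\ \text{the hypotheses of Corollary~\ref{cor:rate} hold on $V_h$ for some linear $f,\eta$}\}.
\end{align*}
Clearly $\cW'\subseteq\cW$. Wildness and pentagonality involve only jets of order at most five of the functions and of the coordinates, so both sets are semialgebraic by the Tarski--Seidenberg theorem. The following lemma lets us test membership on hyperplane sections.

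\begin{lemma}\label{lem:section}
Let $h\in\cU$, let $(y,z)\in\RR^{n-1}\times\RR$ be affine coordinates with $z\ge0$ on $V_h$, and put $H(y)=h(y,0)$.
\begin{enumerate}
\item We have $H\ge0$. Near each zero of $H$, the coordinates $y$ form a chart of $V_h$ in which $z$ is $H$ times a positive analytic function.
\item If $h'\in\RR[\xx]_d$ is close enough to $h$ and $h'(y,0)\ge0$ for all $y$, then $z\ge0$ on $V_{h'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the half-space $z<0$, the polynomial $h$ has no zero and is positive far from the origin. So it is positive there, and $H\ge0$. At a zero of $H$ the derivatives of $h$ in $y$ vanish, and therefore $\partial_zh<0$. Writing $h=H-zs$, we have $s>0$ at such a point, and $z=H/s$ on $V_h$.

For the second part, choose a bounded open neighborhood $Y$ of the zero set of $H$ and $\eps>0$ such that $\partial_zh<0$ on $\cl(Y)\times[-\eps,0]$. The same holds for $h'$, so $h'>0$ on $Y\times(-\eps,0)$. All $h'$ near $h$ are positive outside a fixed closed ball. The part of this ball that lies in $\{z\le0\}$ and outside $Y\times(-\eps,0]$ is compact and $h$ is positive on it, so $h'$ is positive on it as well.
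\end{proof}

\subsection{An open set of examples}

Let $n\ge10$, and split the coordinates as $y=(u,w)\in\RR^2\times\RR^{n-3}$ and $z\in\RR$. Define
\begin{gather*}
v_1=w_1-u_1^2,\qquad v_2=w_2-u_1u_2,\qquad v_3=w_3-u_2^2,\\
v_4=w_4-u_1w_1,\qquad v_5=w_5-u_2w_1,\qquad v_6=w_6-u_1w_4,\qquad v_7=w_7-u_2w_4,
\end{gather*}
and $v_j=w_j$ for $j>7$. Let $R=|u|^4+u_1^3w_1+\sum_jw_j^4$ if $d=4$, and add $|y|^d$ to $R$ if $d>4$. Our example is
\[h_0=H_0-z+\pi z^d,\qquad\text{where } H_0=\sum_jv_j^2+R .\]
The $v_j$ are chosen so that, near the origin, tilting a hyperplane has the effect of adding terms of degree up to four in $u$.

\begin{proposition}\label{prop:open}
The set $\cW'$ contains a neighborhood of $h_0$ in $\RR[\xx]_d$.
\end{proposition}

\begin{proof}
Since $|u_1^3w_1|\le\frac34u_1^4+\frac14w_1^4$, the polynomial $H_0$ is positive away from the origin, and the forms of degree $d$ of $H_0$ and $h_0$ are positive definite. At a singular point of $V_{h_0}$ we would have $\pi dz^{d-1}=1$, and the transcendental number $(1-1/d)z$ would be a critical value of $H_0$. This is impossible, as $H_0$ has rational coefficients. So $h_0\in\cU$, and $z\ge0$ on $V_{h_0}$.

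For $h$ near $h_0$ and small $l=c+a\cdot u+\sum_{j=1}^7b_jw_j$, put $H(y)=h(y,-l(y))$. The Hessian of $H$ in $w$ is positive definite near the origin. So the equations $\partial_wH=0$ define there an analytic function $w(u)$, which depends analytically on $h$ and $l$. Put $g(u)=H(u,w(u))$.

First take $h=h_0$ and $l=0$. Then $w(u)=O(|u|^2)$, and in the coordinates $(u,v)$ the equations read $2v_j=-\partial R/\partial v_j$. They give $v_1=O(|u|^3)$ and $v_j=O(|u|^6)$ for $j\ge2$. Hence $g=|u|^4+u_1^5+O(|u|^6)$, and the lowest forms of $w_1(u),\dots,w_7(u)$ are
\begin{equation}\label{eq:forms}
u_1^2,\quad u_1u_2,\quad u_2^2,\quad u_1^3,\quad u_1^2u_2,\quad u_1^4,\quad u_1^3u_2 .
\end{equation}

For general $h$ we look for $l$, a point $u^0$ and a binary quadratic form $q$ such that
\begin{equation}\label{eq:system}
g(u^0+u)-q(u)^2=O(|u|^5).
\end{equation}
These are $15$ equations in the $10+2+3$ unknowns $(l,u^0,q)$. For $h=h_0$ they have the solution $(0,0,|u|^2)$. At this solution, since $\partial_wH=0$ along $w(u)$, the derivatives of the left side with respect to the unknowns are
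\[1,\quad u_1,\ u_2,\quad w_1(u),\dots,w_7(u),\quad \partial_1g,\ \partial_2g,\quad -2|u|^2u_1^2,\ -2|u|^2u_1u_2,\ -2|u|^2u_2^2 .\]
The lowest form of $\partial_ig$ is $4u_i|u|^2$. By \eqref{eq:forms}, the fifteen lowest forms are a basis of $\RR[u]_4$. The Jacobian is therefore invertible, and \eqref{eq:system} has a nearby solution for every $h$ near $h_0$. For this solution $q$ is positive definite and does not divide the quintic part of $g(u^0+u)$, which is close to $u_1^5$.

On a fixed neighborhood of the origin we now have $H\ge\eps(|w-w(u)|^2+|u-u^0|^4)$, with $\eps>0$ independent of $h$. Outside this neighborhood $H>0$, because $H$ is close to $H_0$. So $H\ge0$, with the single zero $y^0=(u^0,w(u^0))$. By \eqref{eq:forms} and continuity, the $2$-jets at $u^0$ of $1,u_1,u_2,w_1(u),w_2(u),w_3(u)$ are independent. Hence some linear $\eta(y)$ satisfies $\eta(u,w(u))=q(u-u^0)+O(|u-u^0|^3)$. Take as coordinates $u-u^0$ and a suitable linear transform of $w-w(u)$. In them, $(H,\eta)$ is pentagonal at $y^0$.

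Finally, $h(y,z-l(y))$ is close to $h_0$ and restricts to $H$ on $z=0$. By Lemma~\ref{lem:section} it lies in $\cW'$. It differs from $h$ by an affine change of coordinates, so $h\in\cW'$.
\end{proof}

\subsection{Generic hypersurfaces}

Two more facts are needed: wild contact is exceptional in low dimensions, and in high dimensions it can be perturbed into the situation of Corollary~\ref{cor:rate}.

\begin{lemma}\label{lem:count}
If $n\le9$, then $\cW$ has codimension at least $10-n$ in $\RR[\xx]_d$.
\end{lemma}

\begin{proof}
The pairs formed by a hyperplane and a point on it depend on $2n-1$ parameters. Fix such a pair. As $d\ge4$, the linear map that sends $h$ to the $4$-jet at the point of its restriction $H$ to the hyperplane is onto. By Lemma~\ref{lem:section}, wild contact at the point means that $H$ has a wild zero there. The vanishing of $H$ and of its gradient imposes $n$ conditions. A Hessian kernel $K$ of dimension $j$ imposes $\binom{j+1}2$ conditions. Since $H\ge0$, its cubic part vanishes on $K$, which imposes $\binom{j+2}3$ more. For $j\ge3$ the total is at least $n+16$.

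For $j=2$ we have $n+7$ conditions so far. The form $Q$ is the quartic part of $H$ on $K$, minus a form determined by the $3$-jet. It must be a square, and squares have codimension two among binary quartics. So the total is $n+9$. Thus $\cW$ has codimension at least $(n+9)-(2n-1)$.
\end{proof}

\begin{lemma}\label{lem:dense}
If $n\ge6$, then $\cW\subseteq\cl(\cW')$.
\end{lemma}

\begin{proof}
Let $h\in\cW$, and choose coordinates as in Lemma~\ref{lem:section} such that $H$ has a wild zero at the origin. Apply Lemma~\ref{lem:perturb} on $\RR^{n-1}$, and put $H_1=H+\psi$. Choose linear coordinates $y=(u,w)\in\RR^2\times\RR^{n-3}$ in which the quadratic part of $H_1$ is $|w|^2$. With weight one for $u$ and two for $w$, completing the square gives
\[H_1=|w-\omega(u)|^2+q(u)^2+O_5,\]
where $\omega$ is a vector of $n-3\ge3$ quadratic forms. Choose $\omega'$ near $\omega$ whose entries span all binary quadratic forms. There are then linear forms $\eta(w)$ and $\mu(w)$ with $\eta(\omega'(u))=q(u)$ and $\mu(\omega'(u))=u_1^2$. Put
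\[H_2=H_1+|w-\omega'|^2-|w-\omega|^2+\eps u_1^3\mu(w).\]
The added terms have degree at most four and weight at least four. For some $c>0$ we have $H_1\ge c(|u|^4+|w|^2)$ near the origin and $H_1\ge c|y|^4$ everywhere. So $H_2$ is positive away from the origin if $\omega'-\omega$ and $\eps$ are small. In the coordinates $u$ and $v=w-\omega'(u)$, the last term of $H_2$ restricts to $\eps u_1^5$ on $v=0$. Hence $(H_2,\eta)$ is pentagonal for all but at most one $\eps$. By Lemma~\ref{lem:section}, $h+H_2-H$ lies in $\cW'$, and it can be taken arbitrarily close to $h$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge2$ and let $d\ge4$ be even. There is a proper algebraic subset $Z\subset\RR[\xx]_d$ such that the following holds for all $h\in\cU\setminus Z$.
\begin{enumerate}
\item If no nonzero $l\in\cP_1(V_h)$ has a wild zero, then $\langle h\rangle$ is $\Th$-exact.
\item Otherwise there is $c>0$ such that, for all $k\ge1$, the Hausdorff distance between $\Th_k(\langle h\rangle)$ and $\conv(V_h)$ is at least $ck^{-10}$.
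\end{enumerate}
If $n\le9$, the first case holds for all $h\in\cU\setminus Z$. If $n\ge10$, the second case holds on a nonempty open subset of $\cU$.
\end{theorem}

\begin{proof}
Let $Z$ contain all $h$ whose homogenization defines a singular complex projective hypersurface. If $n\le9$, let it also contain $\cW$, which is possible by Lemma~\ref{lem:count}. If $n\ge10$, let it contain $\cW\setminus\cW'$. This is possible by Lemma~\ref{lem:dense}, since $\cl(\cW')\setminus\cW'$ is semialgebraic with empty interior.

Let $h\in\cU\setminus Z$. Then $h$ is irreducible and has a smooth real zero, so $\langle h\rangle=\I(V_h)$. A hyperplane $z=0$ is tangent to the projective hypersurface at only finitely many points. Indeed, at such points all partial derivatives of the homogenization vanish, except the one in $z$. That one would also vanish somewhere on any projective curve of such points, giving a singular point. So every nonzero $l\in\cP_1(V_h)$ has finitely many zeros on $V_h$. If $h\notin\cW$, Corollary~\ref{cor:exact} applies. If $h\in\cW$, then $h\in\cW'$ and Corollary~\ref{cor:rate} applies. The last assertion follows from Proposition~\ref{prop:open}.
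\end{proof}

For $10\le n\le16$ and generic $h$, the failure cannot be detected by any single objective. The count in Lemma~\ref{lem:count} shows that $\dim K\le2$ at every point of contact. Nonnegative analytic germs in two variables are sums of squares \cite{BR}, and a nonnegative polynomial with finitely many zeros on a compact variety is a sum of squares as soon as it is one in the completed local ring at each zero \cite{Sch03}. So every element of $\cP_1(V_h)$ is a sum of squares modulo $h$, and only the uniform bound on the degree is lost.

Some quantitative questions remain. We do not know whether the exponent $10$ in Theorem~\ref{thm:main} is optimal. Our proof of Theorem~\ref{thm:tame} rests on compactness, so for $n\le9$ it gives no estimate of the first exact level. Finally, our lower bound concerns theta bodies only, and we do not know whether the convex hulls in Proposition~\ref{prop:open} have semidefinite representations of another kind.

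\end{document}
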